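# On Discriminative Bayesian Network Classifiers with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On complete data, discriminative learning of naive Bayes, tree-augmented naive Bayes (TAN) and related classifiers reduces to logistic regression. When missing features are summed out, this reduction fails and maximizing the conditional likelihood is NP-hard. We show that an exact equivalence nevertheless exists, for every augmented naive Bayes structure and all patterns of missing values. The classifier lies in a unique smallest logistic regression model, whose covariates can be read off the graph. It becomes equal to that model when the features are given spare values that never occur in the data. We then determine when learning is tractable if each feature is missing independently with probability $p$. For an arbitrary family of structures, with a fixed number $q\ge5$ of values per feature, three properties are equivalent: the classifiers can be learned efficiently by statistical queries; outside rare patterns they lie in logistic models of polynomial size; and connected groups of missing features have boundaries of logarithmic size. For the structures of moral degree at most $\Delta$, this happens exactly when $p<1/(\Delta-1)$. Above that rate, learning even a binary TAN classifier by any method is as hard as inverting RSA.

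**Keywords:** Bayesian classifiers, discriminative learning, missing data, logistic regression, computational complexity

## 1. Introduction

Roos et al. (2005) proved that a Bayesian network classifier with a perfect canonical graph is a logistic regression model, so that its conditional likelihood can be maximized by local methods. Their theorem concerns complete data. A main reason to prefer the network to the regression, however, is that the network can sum out missing features. With this summation, maximizing the conditional likelihood is NP-hard (Greiner and Zhou, 2002; Greiner et al., 2005). Roos et al. therefore replaced the summation by a heuristic that skips the affected parameters. In this paper we keep the summation. We identify the logistic regression model that corresponds to it, and we give a condition on the graph and the missingness rate that decides whether discriminative learning is tractable.

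Section 2 defines the learning problem and our main concept, the *blocks* into which a pattern of missing values divides the network.

Section 3 assigns one covariate to each block and each configuration of its observed boundary. Every logistic model that contains the classifier contains the resulting model (Theorem 1). Conversely, if the features are given spare values, the network represents this entire model, with freely varying coefficients (Theorem 2). Neither result requires a perfect graph.

Section 4 contains the main result (Theorem 3), which classifies all families of structures. If the boundaries of blocks are typically of logarithmic size, then gradient descent on a convex function competes with the best parameters of the network in polynomial time. This holds even when the network is wrong and the missingness is informative. For every other family, no efficient statistical query learner exists, even for data missing completely at random. For bounded degree the condition becomes a sharp threshold in the missingness rate (Theorem 4). Above the threshold we prove cryptographic hardness for all algorithms, already for TAN with binary features (Theorem 5).

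Section 5 bounds the number of covariates and gives the algorithm. The hardness results are proved in the Appendix.

Several ingredients come from earlier work. The factorization into blocks is a case of the c-component factorization of Tian and Pearl (2002). Subnormalized tables were used for complete data by Guo et al. (2005), and Khosravi et al. (2019) note that subnormalized naive Bayes tables can be read as having an extra value. Bresler et al. (2019) show that hidden variables can simulate higher-order interactions, and deduce hardness from sparse parities. There, both the graph and the hidden set are built for the purpose. In Theorem 3 the graph is given, and the parameters must be fixed before the missing set is drawn. Work on regression with missing covariates has studied expansions over all missingness patterns (Le Morvan et al., 2020) and estimation of a correct complete-data model (Ray Choudhury et al., 2026). We know of no earlier exact logistic description of network classifiers under summation beyond naive Bayes, and of no earlier criterion for their learnability.

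## 2. Bayesian Network Classifiers and Incomplete Data

### 2.1. Preliminaries and Notation

Let $X_0$ be the class and $X_1,\dots,X_M$ the features. Each variable has finitely many values, and at least two. We consider *augmented naive Bayes* structures $\mathcal B$ (Friedman et al., 1997): the class is a parent of every feature, and the features $V=\{1,\dots,M\}$ carry an arbitrary directed acyclic graph. All graph terminology refers to this graph on $V$. It is empty for naive Bayes and a rooted tree for TAN. We write $\mathrm{pa}(i)\subseteq V$ for the parents of $i$, and $\mathrm{fa}(i)=\{i\}\cup\mathrm{pa}(i)$ for its family.

A *pattern* is the set $R\subseteq V$ of missing features, and $O=V\setminus R$. An *incomplete vector* is a pair $\mathbf x=(R,x_O)$. The network assigns it the probability

$$P(x_0,\mathbf x\mid\theta)=\theta_{x_0}\sum_{x_R}\prod_{i\in V}\theta_{x_i\mid x_0,x_{\mathrm{pa}(i)}},\tag{1}$$

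and predicts by normalizing (1) over $x_0$. The conditional model $\mathcal M^{\mathcal B}$ is the set of predictors obtained from strictly positive $\theta$.

### 2.2. Discriminative Parameter Learning

Let $0<p<1$. A distribution $Q$ of $(x_0,\mathbf x)$ has *rate* $p$ if each feature is missing independently with probability $p$. This restricts only the law of $R$; the class and the observed values may depend on $R$ in any way. If $R$ is also independent of the class and of the complete feature vector, then $Q$ is *missing completely at random* (MCAR).

The loss of a predictor $\hat P$ is $-\mathrm E_Q\ln\hat P(x_0\mid\mathbf x)$. Let $\mathrm{opt}_L(Q)$ be the least loss of a network with structure $\mathcal B$ whose parameters are all at least $e^{-L}$. Thus $L$ plays the role of the bit length of the parameters.

**Definition 1.** A *learner* receives $\mathcal B$, $L$, $\epsilon\in(0,1)$ and samples from $Q$. With probability at least $2/3$, it returns a predictor of loss at most $\mathrm{opt}_L(Q)+\epsilon$. It is *efficient* if both it and its predictor run in time polynomial in $M$, $L$ and $1/\epsilon$.

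We do not assume that $Q$ comes from the network, and the returned predictor need not lie in $\mathcal M^{\mathcal B}$. The rate and the numbers of values are constants, and learners may toss coins of bias $p$.

A *statistical query* (SQ) learner (Kearns, 1998) receives no samples. It asks for expectations $\mathrm E_Q\phi$ of functions with $|\phi|\le1$, and must succeed whenever the answers are correct to within a tolerance $\tau$. Efficiency then also requires $1/\tau$ to be polynomial. Methods based on averaged gradients or expected counts are of this type. By Hoeffding's inequality, an efficient SQ learner can be run on polynomially many samples.

### 2.3. Blocks

For a pattern $R$, let $A$ be the set of features that are observed or have an observed descendant. A *link* is an arc $h\to c$ with $h\in R$ and $c\in A$. Both ends of a link lie in $A$.

**Definition 2.** A *block* of $R$ is a pair $\kappa=(K,H)$, where $K$ is a connected component of the undirected graph formed by the links on $A$, and $H=K\cap R$. Its *boundary* is

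$$\partial\kappa=\Big(\bigcup_{i\in K}\mathrm{fa}(i)\Big)\setminus H.$$

A *valued block* is a triple $\lambda=(K,H,v)$, where $(K,H)$ is a block of some pattern and $v$ is a configuration of its boundary.

We use the following immediate facts.

- The boundary is observed, because a missing parent of a member of $K$ is linked to that member.
- If $H=\emptyset$, then $K$ is a single feature whose whole family is observed.
- If $H\ne\emptyset$, then $\mathrm{fa}(i)$ meets $H$ for every $i\in K$. Moreover, from each member of $H$ a directed path of links leads to $K\setminus H$.

Put $Y_\lambda(\mathbf x)=1$ if $(K,H)$ is a block of $R$ and $\mathbf x$ agrees with $v$ on its boundary, and $Y_\lambda(\mathbf x)=0$ otherwise. In the first case we say that $\mathbf x$ *shows* $\lambda$. For the feature tables $\vartheta$ of a single class, let

$$F_\lambda(\vartheta)=\sum_{x_H}\prod_{i\in K}\vartheta_{x_i\mid x_{\mathrm{pa}(i)}},$$

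with the boundary variables set to $v$.

**Lemma 1.** If $\theta^{x_0}$ denotes the feature tables of class $x_0$, then

$$\ln P(x_0,\mathbf x\mid\theta)=\ln\theta_{x_0}+\sum_\lambda Y_\lambda(\mathbf x)\ln F_\lambda(\theta^{x_0}).\tag{2}$$

*Proof.* The features outside $A$ are missing, and so are their descendants. Summing them out in reverse topological order removes their tables. Each remaining missing variable occurs only in its own table and in those of its children in $A$. These all belong to one block, so the sum factorizes over blocks. □

**Example 1.** Take the chain $1\to2\to3\to4\to5$ with $R=\{2,3,5\}$. Feature 5 drops out. The blocks are $(\{1\},\emptyset)$, with boundary $\{1\}$, and $(\{2,3,4\},\{2,3\})$, with boundary $\{1,4\}$. ◇

## 3. Incomplete Data and Logistic Regression

### 3.1. The Smallest Logistic Model

Let $\mathcal M_L^{\mathcal B}$ be the logistic regression model

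$$P(x_0\mid\mathbf x,\beta)\propto\exp\Big(\beta_{x_0}+\sum_\lambda\beta_{x_0,\lambda}Y_\lambda(\mathbf x)\Big)\tag{3}$$

with unrestricted real coefficients. The subscript in $\mathcal M_L^{\mathcal B}$ stands for "logistic". A coefficient is shared by all patterns in which its block occurs. Lemma 1 gives $\mathcal M^{\mathcal B}\subseteq\mathcal M_L^{\mathcal B}$, and no other choice of covariates gives a smaller model. We always count the constant as a covariate.

**Theorem 1.** On any set $\mathcal X$ of incomplete vectors, the log-odds functions of $\mathcal M^{\mathcal B}$ between two fixed classes have the same linear span as the functions $1$ and $Y_\lambda$. Hence every logistic regression model that contains $\mathcal M^{\mathcal B}$ on $\mathcal X$, whatever its covariates, contains $\mathcal M_L^{\mathcal B}$ on $\mathcal X$.

The proof uses unique factorization. Eliminate one entry from each row of each table by the sum-to-one constraint, and regard $F_\lambda$ as a real polynomial in the remaining entries.

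**Lemma 2.** The polynomials $F_\lambda$ are nonconstant, irreducible and pairwise non-proportional.

*Proof.* If $H=\emptyset$, then $F_\lambda$ is a single table entry and has degree one. Suppose $H\neq\emptyset$, and let $h\to c$ be a link of the block. Extend it to a path of links $h=j_0\to j_1=c\to\dots\to j_r$ with $j_r\in K\setminus H$. Put $a_i=v_i$ for $i\in K\setminus H$, and choose any value $a_i$ for $i\in H$. Let $s$ and $t$ range over two values of $X_h$, and define deterministic tables as follows:

- a feature $i\in K$ off the path always takes the value $a_i$;
- feature $h$ always takes the value $s$;
- feature $c$ takes the value $a_c$ if and only if $x_h=t$;
- for $l\ge2$, feature $j_l$ takes the value $a_{j_l}$ if and only if $x_{j_{l-1}}=a_{j_{l-1}}$.

For these tables,

$$F_\lambda=\mathbf I_{[s=t]},\tag{4}$$

where $s$ affects only table $h$, and $t$ only table $c$. Every member of $K$ is an end of a link, so $F_\lambda$ depends on exactly the tables of $K$.

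The polynomial $F_\lambda$ has total degree at most one in the entries of each table. In a factorization $F_\lambda=F'F''$, each table therefore occurs in at most one factor. If both factors are nonconstant, they split $K$ into two nonempty parts, and some link $h\to c$ joins the parts. The $2\times2$ matrix (4) would then have rank at most one, which is false. So $F_\lambda$ is irreducible.

It remains to recover $\lambda$ from a nonzero multiple of $F_\lambda$. The tables that occur determine $K$. If each table $i$ always outputs some value $u_i$, then $F_\lambda=\mathbf I_{[u_i=v_i\text{ for all }i\in K\setminus H]}$. This determines $H$, and $v$ on $K\setminus H$. Any other boundary feature $j$ is a parent of some $i\in K$. The polynomial depends on table $i$, but only through rows with $x_j=v_j$, and this determines $v_j$. □

*Proof (of Theorem 1).* One inclusion is (2). For the other, let $u:\mathcal X\to\mathbb R$ be orthogonal to all the log-odds functions. Varying the class probabilities shows that $u$ is orthogonal to $1$. Put $c_\lambda=\sum_{\mathbf x}u(\mathbf x)Y_\lambda(\mathbf x)$. Varying the tables of one class shows that $\sum_\lambda c_\lambda\ln F_\lambda$ is constant on an open set.

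Fix $\lambda$, and let $D$ be the derivative with respect to a variable on which $F_\lambda$ depends. Applying $D$ and clearing denominators shows that $F_\lambda$ divides

$$c_\lambda\,(DF_\lambda)\prod_{\lambda'\ne\lambda}F_{\lambda'}.$$

By Lemma 2, $F_\lambda$ is prime and divides no other $F_{\lambda'}$. It does not divide $DF_\lambda$, which is nonzero and has lower degree. Thus $c_\lambda=0$. So $u$ is orthogonal to every $Y_\lambda$, and the spans agree. □

### 3.2. Equivalence by Spare Values

The inclusion $\mathcal M^{\mathcal B}\subseteq\mathcal M_L^{\mathcal B}$ is strict even for naive Bayes with one feature. The network's prediction for a missing value is an average of its predictions for the observed values, whereas (3) leaves it free. We can remove all such constraints without changing the graph. A *spare value* is an additional value of a feature that is never observed, but is included in the sum (1).

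**Theorem 2.** Let $\Lambda$ be a set of valued blocks, and let $\mathcal X_\Lambda$ be the set of incomplete vectors that show only members of $\Lambda$. Give each feature $i$ one spare value, and one more for each $(K,H,v)\in\Lambda$ with $i\in H$. On $\mathcal X_\Lambda$, the conditional model of the enlarged network is exactly $\mathcal M_L^{\mathcal B}$.

We first show how to avoid normalization. Divide the values of each feature into *ordinary* values, *auxiliary* values, and one value $\bot$. Let $q$ bound the total number of values. For every class, let $\omega_i\in[0,W]$ be an arbitrary weight function on the $\bot$-free configurations of $\mathrm{fa}(i)$, where $W\ge1$. For $\mathbf x$ with ordinary observed entries, put

$$Z_{x_0}(\mathbf x)=\sum_{x_{R\cap A}\text{ auxiliary}}\ \prod_{i\in A}\omega_i .$$

As in Lemma 1, this sum factorizes over the blocks.

**Lemma 3.** For $0<\eta\le1/(qW)$ there are feature tables, continuous in the weights and with entries at least $\eta^{2M+1}/q$, such that for all such $\mathbf x$,

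$$\big|\eta^{-2|O|-|R\cap A|}P(\mathbf x\mid x_0)-Z_{x_0}(\mathbf x)\big|\le2\eta(qW)^M .$$

*Proof.* If a parent of $i$ has value $\bot$, let $i$ take the value $\bot$. Otherwise give each auxiliary value probability $\eta\omega_i$, each ordinary value probability $\eta^2\omega_i$, and $\bot$ the remainder.

An assignment to $R\cap A$ that uses $\bot$ contributes nothing to $P(\mathbf x\mid x_0)$, since $\bot$ would propagate to an observed feature. A $\bot$-free assignment with $l$ ordinary values contributes $\eta^{2|O|+|R\cap A|+l}\prod_{i\in A}\omega_i$. After scaling, the terms with $l=0$ give $Z_{x_0}(\mathbf x)$, and the others total at most $\eta(qW)^M$.

Finally, mix every row with the uniform distribution, giving the latter weight $\eta^{2M+1}$. This changes the probability of any event by at most $M\eta^{2M+1}$. The scaled change is at most $M\eta\le\eta(qW)^M$. □

The power of $\eta$ does not depend on the class, so it cancels in predictions.

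*Proof (of Theorem 2).* Lemma 1 holds for any numbers of values. On $\mathcal X_\Lambda$, the enlarged model is therefore contained in $\mathcal M_L^{\mathcal B}$.

For the converse, call the original values ordinary. The spare values of $i$ are $\bot$ and the auxiliary values $\lambda=(K,H,v)\in\Lambda$ with $i\in H$. Given $\beta$ and $0<\zeta\le1$, take $\theta_{x_0}\propto e^{\beta_{x_0}}$ and the following weights.

- If all values on $\mathrm{fa}(i)$ are ordinary, let $\omega_i=\exp\beta_{x_0,\lambda}$ with $\lambda=(\{i\},\emptyset,x_{\mathrm{fa}(i)})$.
- Suppose an auxiliary value $\lambda=(K,H,v)$ occurs on $\mathrm{fa}(i)$. If $i\in K$, all of $\mathrm{fa}(i)\cap H$ has value $\lambda$, and $\mathrm{fa}(i)\setminus H$ agrees with $v$, let $\omega_i=\zeta^{|K|}\exp(\beta_{x_0,\lambda}/|K|)$. Otherwise let $\omega_i=0$.

In particular, a family containing two different auxiliary values has weight zero.

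Let $\mathbf x\in\mathcal X_\Lambda$ show $\lambda=(K,H,v)$ with $H\ne\emptyset$. Consider an auxiliary assignment to $H$ with $\prod_{i\in K}\omega_i\ne0$. Since the block is connected, all of $H$ has one value $\lambda'=(K',H',v')$, and $K\subseteq K'$. If $K'=K$, the weight conditions force $H'=H$ and $v'=v$. So either $\lambda'=\lambda$ or $|K'|>|K|$. The factor of $Z_{x_0}(\mathbf x)$ belonging to this block is therefore

$$\zeta^{|K|^2}\big(\exp\beta_{x_0,\lambda}+O(\zeta)\big),$$

uniformly for bounded $\beta$. A block with $H=\emptyset$ has factor $\exp\beta_{x_0,\lambda}$. Taking first $\zeta$ and then $\eta$ small, the network of Lemma 3 approximates the log-odds of (3) uniformly for bounded $\beta$.

To obtain equality, let $E$ be the finite-dimensional space of log-odds vectors of $\mathcal M_L^{\mathcal B}$ on $\mathcal X_\Lambda$, relative to a reference class. Choose coefficients $\beta(f)$ representing $f\in E$ and depending linearly on $f$. Let $\Phi(f)$ be the log-odds vector of the network built from $\beta(f)$. The map $\Phi$ is continuous, and it takes values in $E$ by the first paragraph.

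Given $f^*\in E$, choose $\zeta$ and $\eta$ so that $\|\Phi(f)-f\|\le1$ on the closed unit ball around $f^*$. Then $f\mapsto f^*+f-\Phi(f)$ maps this ball into itself. By Brouwer's theorem it has a fixed point $f$, and $\Phi(f)=f^*$. □

Taking for $\Lambda$ the valued blocks shown by a data set gives the following.

**Corollary 1.** For any structure and any $N$ labelled incomplete vectors, $N+1$ spare values per feature make conditional likelihood maximization equivalent to a logistic regression problem with at most $NM+1$ covariates. Further spare values cannot increase the supremum of the conditional likelihood.

The corollary says nothing about future data, which may show blocks never seen in training. Learning requires that a moderate number of blocks account for most patterns.

## 4. Theoretical Results

From now on the class is binary and every feature has $q\ge2$ values.

### 4.1. A Condition on the Structure and the Rate

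The *width* $w(R)$ of a pattern is the largest boundary size among its blocks, or zero if it has none. For a random pattern of rate $p$, put

$$w_\delta(\mathcal B,p)=\min\{k\ge0:\Pr(w(R)>k)\le\delta\}.$$

The width is easy to compute, so its distribution can be estimated by simulation.

**Definition 3.** A family $\mathcal C$ of structures is *narrow at rate* $p$ if there is a constant $C$ such that $w_\delta(\mathcal B,p)\le C\ln(M/\delta)$ for all $\mathcal B\in\mathcal C$ and $0<\delta\le1/2$.

**Example 2.** Naive Bayes has width at most one. Chains have width at most two. Both families are narrow at every rate. Stars, in which one feature is the parent of all others, are narrow at no rate: with probability $p$ the center is missing, and then all observed features lie in one boundary. Chains and stars are both TAN structures, so perfectness does not distinguish them. ◇

Let $d_\delta(\mathcal B,p)$ be the least number of covariates of a logistic model that contains $\mathcal M^{\mathcal B}$ on all vectors with patterns in some set of probability at least $1-\delta$. The covariates and the set of patterns may be chosen freely.

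### 4.2. Main Result

**Theorem 3.** Let $0<p<1$ and $q\ge5$. For every family $\mathcal C$ of structures, the following are equivalent.

(a) $\mathcal C$ is narrow at rate $p$.

(b) $d_\delta(\mathcal B,p)$ is bounded by a polynomial in $M/\delta$, for $\mathcal B\in\mathcal C$ and $0<\delta\le1/2$.

(c) $\mathcal C$ has an efficient SQ learner for all distributions of rate $p$.

(d) $\mathcal C$ has an SQ learner for MCAR distributions of rate $p$ whose number of queries and inverse tolerance are polynomial in $M,L,1/\epsilon$, with no limit on running time.

The equivalence of (a) and (b), and the implication from (a) to (c), hold for every $q\ge2$.

Thus, whenever some efficient SQ method can learn these classifiers, logistic regression on blocks can learn them. Assuming MCAR does not make any further family tractable. The proof rests on three propositions, proved in Section 5 and the Appendix.

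**Proposition 1.** For every structure and $0<\delta<1/2$,

$$d_{2\delta}\le1+\frac{M^2}{\delta}\Big(\frac q{(1-\sqrt p)^2}\Big)^{w_\delta}.$$

For $0<\delta\le1/2$, we have $d_\delta\ge q^{w_\delta}$.

**Proposition 2.** A family that is narrow at rate $p$ has an efficient SQ learner for all distributions of rate $p$.

**Proposition 3.** Let $q\ge5$, and suppose $\Pr(w(R)\ge k)\ge\delta$ for an integer $k$. For an integer $1\le t\le k/2$, put $c=8^{-t}\delta/(2M)$ and $\epsilon=c^2/8$. There is an $L=O(M^2+M\ln(1/c))$ for which every SQ learner for MCAR distributions, making at most $J$ queries of tolerance $\tau$, satisfies

$$J\tau^{-2}+\epsilon^{-2}\ge\tfrac23\,c\,(k/t)^t .$$

*Proof (of Theorem 3).* Proposition 1 shows that (a) and (b) are equivalent. Proposition 2 shows that (a) implies (c), and (c) trivially implies (d).

Assume (d). Given $\mathcal B$ and $\delta$, put $k=w_\delta$ and $t=\lceil\log_2(M/\delta)\rceil$. We must show $k=O(t)$, so we may assume $k\ge2t$. By minimality of $w_\delta$, we have $\Pr(w(R)\ge k)>\delta$, and Proposition 3 applies. The quantities $M$, $1/c$, $1/\epsilon$ and $L$ are all $2^{O(t)}$. By (d), so are $J$ and $1/\tau$. Hence $(k/t)^t\le2^{O(t)}$ and $k=O(t)$, with constants independent of $\mathcal B$ and $\delta$. □

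### 4.3. Structures of Bounded Degree

The *moral graph* joins two features if they belong to a common set $\mathrm{fa}(i)$. Its maximum degree is the *moral degree* of $\mathcal B$. For TAN, this is the maximum degree of the tree.

**Theorem 4.** Let $\Delta\ge3$. The family of structures of moral degree at most $\Delta$ is narrow at rate $p$ if and only if $p<1/(\Delta-1)$. The same holds for the TAN structures in this family.

Above the threshold, hardness needs neither the SQ restriction nor five values.

**Theorem 5.** Let $\Delta\ge3$ and $1/(\Delta-1)<p<1$. Suppose that TAN classifiers with binary features and degree at most $\Delta$ have an efficient learner for MCAR distributions of rate $p$, even just for $\epsilon=0.01$. Then RSA can be inverted, and Blum integers factored, in probabilistic polynomial time.

This transition is specific to the computational cost of discriminative learning. Prediction with a given TAN takes linear time at every rate. Polynomially many samples suffice for discriminative learning (Greiner and Zhou, 2002). Under MCAR, the generative parameters can be estimated at every rate by counting among the vectors in which the relevant family is observed.

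## 5. Technical Issues

### 5.1. The Number of Covariates

A small boundary does not force a small block, and we have not bounded the degrees. We therefore count blocks by comparing two missingness rates.

**Lemma 4.** Suppose $\Pr(w(R)>k)\le\delta$. There is a set $\mathcal K$ of at most $M^2\delta^{-1}(1-\sqrt p)^{-2k}$ blocks, each of boundary size at most $k$, that contains all blocks of $R$ with probability at least $1-2\delta$.

*Proof.* Let $\kappa=(K,H)$ be a block of some pattern. Let $U$ consist of $H$, the children of $H$ outside $K$, and all descendants of those children. We claim that $\kappa$ is a block of $R$ exactly when $U\subseteq R$ and $\partial\kappa\subseteq O$.

These conditions are necessary, because a child of $H$ outside $K$ cannot lie in $A$. Conversely, suppose they hold. Then $K\cap R=H$, and the directed paths from $H$ to $K\setminus H$ show that $K\subseteq A$. So $K$ is connected by links. No link enters $K$ from outside, since the boundary is observed. No link leaves $K$, since the children of $H$ outside $K$ are not in $A$. This proves the claim.

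At rate $u$, the block therefore occurs with probability $\pi_u(\kappa)=u^{|U|}(1-u)^{|\partial\kappa|}$. A pattern has at most $M$ blocks, so $\sum_\kappa\pi_u(\kappa)\le M$ for every $u$. Taking $u=\sqrt p$ gives

$$\sum_{|\partial\kappa|\le k}\sqrt{\pi_p(\kappa)}\le\sum_{|\partial\kappa|\le k}\frac{\pi_{\sqrt p}(\kappa)}{(1-\sqrt p)^{k}}\le M(1-\sqrt p)^{-k}=:S.$$

Let $\mathcal K$ consist of the blocks with $|\partial\kappa|\le k$ and $\sqrt{\pi_p(\kappa)}\ge\delta/S$. There are at most $S^2/\delta$ of them. The other blocks with $|\partial\kappa|\le k$ have total probability at most $(\delta/S)S=\delta$. A block with a larger boundary occurs with probability at most $\delta$. □

*Proof (of Proposition 1).* For the upper bound, apply Lemma 4 with $k=w_\delta$. Each block of $\mathcal K$ needs at most $q^k$ covariates in (3).

For the lower bound we may assume $w_\delta\ge1$. Since $\Pr(w(R)\ge w_\delta)>\delta$, every set of patterns of probability at least $1-\delta$ contains one with a block of boundary size at least $w_\delta$. On that pattern, the covariates $Y_\lambda$ of this block have disjoint nonempty supports. At least $q^{w_\delta}$ of them are thus linearly independent, and Theorem 1 applies. □

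### 5.2. The Algorithm

*Proof (of Proposition 2).* Put $\delta=\epsilon/24$ and $k=\lceil C\ln(M/\delta)\rceil$, with $C$ from Definition 3. Let $\mathcal K$ be given by Lemma 4.

*Choosing covariates.* Simulate $T=\lceil M^2\delta^{-2}(1-\sqrt p)^{-2k}\rceil$ patterns. Let $\Lambda$ consist of their blocks of boundary size at most $k$, with all boundary configurations. Then $d=|\Lambda|+1\le TMq^k+1$ is polynomial in $M/\epsilon$.

The probability that a fresh pattern has an unseen block from $\mathcal K$ has expectation at most

$$\sum_{\kappa\in\mathcal K}\pi_p(\kappa)(1-\pi_p(\kappa))^T\le|\mathcal K|/T\le\delta.$$

By Markov's inequality and Lemma 4, with probability at least $0.9$ we have $Q(\mathbf x\notin\mathcal X_\Lambda)\le12\delta=\epsilon/2$.

*Fitting coefficients.* Write the class as $y=\pm1$, and put

$$f_\beta=\beta_0+\sum_{\lambda\in\Lambda}\beta_\lambda Y_\lambda,\qquad G(\beta)=\mathrm E_Q\big[\mathbf I_{[\mathbf x\in\mathcal X_\Lambda]}\ln(1+e^{-yf_\beta(\mathbf x)})\big].$$

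If all parameters of a network are at least $e^{-L}$, then $e^{-LM}\le F_\lambda\le1$. By Lemma 1, some $\beta^*\in[-LM,LM]^d$ satisfies $G(\beta^*)\le\mathrm{opt}_L(Q)$.

The function $G$ is convex, and each of its partial derivatives is a statistical query. Run $n$ steps of projected gradient descent on the box, starting at zero, with approximate gradients $g_s$ of tolerance $\tau\le1$. We have $\|g_s\|_2\le2\sqrt d$ and $\|\beta^*\|_2\le LM\sqrt d$. With step size $\alpha=LM/(2\sqrt n)$, the usual telescoping bound (Zinkevich, 2003) gives

$$\sum_{s=1}^n\langle g_s,\beta^{(s)}-\beta^*\rangle\le\frac{\|\beta^*\|_2^2}{2\alpha}+\frac\alpha2\sum_{s=1}^n\|g_s\|_2^2\le2LMd\sqrt n.$$

Replacing $g_s$ by the true gradient changes each inner product by at most $2LMd\tau$. By convexity, the average iterate $\bar\beta$ satisfies

$$G(\bar\beta)\le G(\beta^*)+2LMd\,(n^{-1/2}+\tau).$$

Polynomial $n$ and $1/\tau$ make the last term at most $\epsilon/2$.

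*Predicting.* Use log-odds $f_{\bar\beta}$ on $\mathcal X_\Lambda$, and probability $1/2$ elsewhere. The loss is at most $\mathrm{opt}_L(Q)+\epsilon/2+(\epsilon/2)\ln2$. □

By Theorem 2, on $\mathcal X_\Lambda$ the fitted predictor is itself a Bayesian network classifier with structure $\mathcal B$ and polynomially many values per feature.

## 6. Conclusions

The connection between Bayesian network classifiers and logistic regression survives the summation over missing values, with blocks taking the place of families. It also accounts for all the cases that are tractable by statistical queries: with at least five values per feature, such learning is efficient exactly when the block regression has polynomial size outside rare patterns.

The results have limits. The class is assumed to be a parent of every feature. The degree of the polynomial running time depends on the family and the rate. The learned predictor may need spare values, so the algorithm does not solve the NP-hard problem of optimizing the original tables. It remains open whether narrowness is necessary for every family when $q<5$.

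## Appendix: Proofs

*Proof of Proposition 3.* We make a wide block compute a conjunction of selected boundary features. The rest follows the standard argument that conjunctions correlate with parities, which statistical queries cannot find (Blum et al., 1994; Feldman, 2012). Write the class as $y=\pm1$.

By a union bound, there is a feature $i^*$ that lies in a block of boundary size at least $k$ with probability at least $\delta/M$. When $i^*\in A$, let $\partial^*$ be the boundary of its block.

*Part I: the network.* For $S\subseteq V$, put

$$g_S(\mathbf x)=\mathbf I_{[i^*\in A\text{ and }x_j=1\text{ for all }j\in S\cap\partial^*]}.$$

Designate three of the $q$ values as $\bot$ and the auxiliary values $\mathsf a,\mathsf b$. The others are ordinary, and we name two of them $0$ and $1$. Let $I_i$ indicate that no member of $\mathrm{fa}(i)\cap S$ has an ordinary value other than $1$. Put $u_i=1$, except that $u_{i^*}=2e^{2c}-1$ in class $y=+1$. According to the auxiliary values that occur on $\mathrm{fa}(i)$, set

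$$\omega_i=\begin{cases}0&\text{if both occur},\\ u_iI_i&\text{if only }\mathsf a\text{ occurs},\\ 1&\text{if only }\mathsf b\text{ occurs},\\ 1+u_iI_i&\text{if neither occurs}.\end{cases}$$

In an assignment of nonzero weight, the missing features of a block are all $\mathsf a$ or all $\mathsf b$. Every block, including one with $H=\emptyset$, thus has factor $1+\prod_{i\in K}u_iI_i$. Hence $Z_y\ge1$ and $\ln(Z_{+1}/Z_{-1})=2c\,g_S$.

All weights are at most 3. Apply Lemma 3 with $\eta=c^2/(32(3q)^M)$ and equal class probabilities. On vectors with ordinary entries, the resulting log-odds are within $c^2/4$ of $2c\,g_S$. All parameters are at least $e^{-L}$ for an $L=O(M^2+M\ln(1/c))$.

*Part II: the distributions.* Take a map $\ell:V\to\{1,\dots,k\}$ and a $t$-element set $T\subseteq\{1,\dots,k\}$. Define $Q_T$ by drawing $z\in\{0,1\}^k$ uniformly, setting

$$x_j=z_{\ell(j)},\qquad y=\chi_T(z):=\prod_{l\in T}(2z_l-1),$$

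and erasing features independently at rate $p$. This distribution is MCAR.

Let $S=\ell^{-1}(T)$. Given a pattern with $i^*\in A$, the function $g_S$ is the product of $z_l$ over $l\in T\cap\ell(\partial^*)$. Therefore

$$c_T:=\mathrm E_{Q_T}[y\,g_S]=2^{-t}\Pr\big(i^*\in A,\ T\subseteq\ell(\partial^*)\big).$$

If $\ell$ is uniformly random, then $k$ given features hit each element of $T$ exactly once with probability

$$\frac{k!}{(k-t)!\,k^t}\Big(1-\frac tk\Big)^{k-t}\ge\Big(1-\frac tk\Big)^k\ge4^{-t},$$

where we used $t\le k/2$. So $c_T$ has average at least $8^{-t}\delta/M=2c$ over $\ell$. Fix an $\ell$ for which its average over $T$ is at least $2c$. Since $c_T\le1$, the collection $\mathcal T=\{T:c_T\ge c\}$ has at least $c\binom kt\ge c(k/t)^t$ members.

For $T\in\mathcal T$, Part I and the inequality $\ln(1+e^{-u})\le\ln2-u/2+u^2/8$ give

$$\mathrm{opt}_L(Q_T)\le\ln2-c^2+\frac{c^2}2+\frac{c^2}4=\ln2-2\epsilon.$$

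For a predictor $\hat P$, put $h(\mathbf x)=2\hat P(+1\mid\mathbf x)-1$. Its loss is $\ln2-\mathrm E\ln(1+yh)\ge\ln2-\mathrm E[yh]$. Success on $Q_T$ therefore requires $\mathrm E_{Q_T}[yh]\ge\epsilon$.

*Part III: the queries.* Let $Q_0$ have the same distribution of $\mathbf x$, with $y$ an independent fair sign. For a query $\phi$,

$$\mathrm E_{Q_T}\phi-\mathrm E_{Q_0}\phi=\mathrm E_z[\chi_T(z)\psi(z)],\qquad\psi(z)=\tfrac12\mathrm E_R[\phi(+1,\mathbf x)-\phi(-1,\mathbf x)].$$

The function $\psi$ does not depend on $T$, and $|\psi|\le1$. By Parseval's identity, the difference exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $T$. Likewise, a fixed $h$ has $\mathrm E_{Q_T}[yh]\ge\epsilon$ for at most $\epsilon^{-2}$ sets.

Let the oracle answer $\mathrm E_{Q_0}\phi$ whenever this is within the tolerance, and truthfully otherwise. Fix the learner's coins, and consider its run with all answers taken from $Q_0$. This is its actual run for all but $J\tau^{-2}$ sets $T$, and its output succeeds for at most $\epsilon^{-2}$ of them. Averaging over the coins gives $\frac23|\mathcal T|\le J\tau^{-2}+\epsilon^{-2}$. □

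*Proof of Theorem 4.* Put $r=\Delta-1$, and suppose first that $pr<1$. In a block with $H\neq\emptyset$, the set $H$ is connected in the moral graph, and every boundary feature is adjacent to it. So $|\partial\kappa|\le\Delta|H|$. A block with $H=\emptyset$ has boundary size at most $\Delta+1$.

We use the usual exploration argument from percolation. Starting from a given feature, explore its component of missing features in the moral graph, testing each feature at most once. Processing $s$ members takes at most $rs+2$ tests. If the component has more than $s$ members, at least $s+1$ of these tests find a missing feature. Since $pr<1$, Chernoff's bound shows that this has probability $O(e^{-bs})$ for some $b>0$. A union bound over the $M$ starting points proves narrowness.

Now suppose $pr\ge1$. Take the complete $r$-ary tree of depth $2D$, with $D$ large, and let $m$ be the least integer with $r^m\ge D$. There are fewer than $rD$ features of depth less than $m$, so they are all missing with probability at least $p^{rD}$. Condition on this event.

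Count the observed features all of whose proper ancestors are missing. They belong to the boundary of the root's block. At each depth $l$ from $m$ to $2D$, their expected number is $r^lp^{l-m}(1-p)\ge(1-p)D$. The total count has expectation at least $(1-p)D^2$ and never exceeds $M$. It is therefore at least $(1-p)D^2/2$ with conditional probability greater than $1/M$.

For $\delta=p^{rD}/M$ we obtain $w_\delta\ge(1-p)D^2/2$, while $\ln(M/\delta)=O(D)$. So these trees are not narrow. □

*Proof of Theorem 5.* Kearns and Valiant (1994) prove the stated conclusion from the existence of a polynomial-time algorithm that learns Boolean formulas of depth $O(\log m)$ in $m$ variables, under every input distribution, to an error bounded away from $1/2$. Any polynomial-time hypothesis is allowed. We construct such an algorithm. Missing features will act as gates, and replication will make the computation reliable, in the spirit of von Neumann (1956).

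*Part I: a common formula.* Take a complete binary tree of depth $D=O(\log m)$. Below each leaf, attach a complete binary tree of depth $\lceil\log_2 2m\rceil$ whose leaves list all literals in $z_1,\dots,z_m$, with repetitions if necessary. Every formula $\varphi$ of depth at most $D$ can be expressed by making each gate an AND or an OR, and *switching off* some leaves, which then count as false. The network structure and the encoding of $z$ will not depend on these choices.

*Part II: replication.* Put $r=\Delta-1$ and $g(u)=p(1-(1-u)^r)$. This function is increasing, and $g'(0)=pr>1$. Choose $0<a\le1-p$ and $\rho>1$ with $g(u)\ge\rho u$ on $[0,a]$. Choose an integer $l\ge1$ with $\rho^lpa^2\ge a$. The $l$-th iterate of $g$ maps $pa^2$ to a value of at least $a$.

Associate a tree with each subformula. For a literal, it is a single leaf. For a gate, it begins with a complete $r$-ary tree of depth $l$. Each node at depth $l$ receives two children, the roots of fresh copies of the trees for the two inputs. Nodes at depth $l$ have threshold $t_i=2$ for an AND gate and $t_i=1$ for an OR gate. Nodes above them, and literal leaves, have $t_i=1$.

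Encode $z$ by giving each leaf the value of its literal and each inner node the value 0. Given a pattern, a leaf *fires* if it is switched on, observed and equal to 1. An inner node $i$ fires if it is missing and at least $t_i$ of its children fire.

The root for a false subformula never fires. The root for a true one fires with probability at least $a$. Indeed, a true leaf fires with probability $1-p$. For a true gate, induction shows that the nodes at depth $l$ fire independently with probability at least $pa^2$, and each level above them applies $g$.

The tree for $\varphi$ has depth $O(\log m)$, and its size $n$ satisfies $m\le n\le m^{O(1)}$. Take $n$ copies, so that $M=n^2$. Join them by an arc from a leaf of each copy to the root of the next. This is a TAN structure of degree at most $\Delta$. The joining arcs will carry no dependence, and we ignore them below.

*Part III: the parameters.* Let $x_0\in\{0,1\}$, and write $\sigma(i)$ for the parent of $i$ in its copy, with $\sigma(i)=0$ for a root. Put

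$$\gamma_i=4^{\mathrm{depth}(i)}n,\qquad b_i=-4\gamma_i\big(t_i-\tfrac12\big),$$

and define

$$P(x_0,x_V)\propto\exp\Big(-\frac n2x_0+\sum_ib_ix_i+\sum_i\gamma_ix_ix_{\sigma(i)}\Big),$$

omitting switched-off leaves from the last sum. Given $x_0$, this is a positive Markov field on a forest, so it factorizes according to the TAN. All coefficients have polynomial magnitude. Hence all conditional probabilities are at least $e^{-L}$ for a polynomial $L$ that does not depend on $\varphi$.

Consider the product of the factors indexed by the subtree of $i$, summed over its missing features. Let $\mu_i$ be the logarithm of the ratio of its values at $x_{\sigma(i)}=1$ and $x_{\sigma(i)}=0$. A switched-off leaf has $\mu_i=0$. Any other observed node has $\mu_i=\gamma_ix_i$, and any other missing node has

$$\mu_i=\ln\frac{1+e^{h_i+\gamma_i}}{1+e^{h_i}},\qquad h_i=b_i+\sum_{j:\sigma(j)=i}\mu_j.$$

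We claim that, for $n\ge4$,

$$\big|\mu_i-\gamma_i\mathbf I_{[i\text{ fires}]}\big|\le e^{1-n}.\tag{5}$$

Only the last case needs proof. By induction, the errors at the children total at most $Me^{1-n}\le1$, and each child has coefficient $4\gamma_i$. If $i$ fires, then $h_i\ge2\gamma_i-1$, so $0\le\gamma_i-\mu_i\le e^{-h_i}\le e^{1-n}$. Otherwise $h_i\le1-2\gamma_i$, so $0\le\mu_i\le e^{h_i+\gamma_i}\le e^{1-n}$. This proves (5).

The class log-odds equal $-n/2$ plus the sum of $\mu_i$ over the roots. By (5), they are within 1 of $n(\nu-\frac12)$, where $\nu$ is the number of roots that fire. If $\varphi(z)=0$, then $\nu=0$. If $\varphi(z)=1$, then $\nu\ge1$ except with probability at most $(1-a)^n$. For every $z$, the expected loss on the label $\varphi(z)$ is thus at most

$$e^{1-n/2}+n(1-a)^n,$$

which is below $0.01$ for large $m$.

*Part IV: the reduction.* Encode each example $(z,\varphi(z))$ as above, and erase features independently at rate $p$. The result is an MCAR distribution with $\mathrm{opt}_L\le0.01$. With probability at least $2/3$, the learner returns a predictor of loss at most $0.02$. A misclassification costs at least $\ln2$, so its error over $z$ and the pattern is below $0.03$.

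Now fix one randomly drawn pattern. By Markov's inequality, with probability at least $3/4$ this gives a polynomial-time hypothesis for $\varphi$ of error at most $0.12$. Repetition and validation raise the confidence as required. □
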